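\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}

\title{A short proof of the group control dichotomy for consent rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group identification, the members of a society decide who among them is qualified. For every consent rule with fixed quotas $s$ and $t$, Yang and Dimitrov determined the complexity of making a given set of individuals qualified by adding, deleting, or partitioning individuals. We give a short, self-contained proof of this dichotomy. Its most involved part, the NP-hardness of partitioning for all $s\geq1$ and $t\geq2$, follows from one reduction from Set Splitting and the pigeonhole principle. The reduction also gives hardness when only two individuals are to be made qualified. In addition, we reprove their remaining results on group control, and show that partitioning is NP-hard for the consensus-start-respecting rule, a case they left open.
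\end{abstract}

\section{Introduction}

Suppose that a society has to settle which of its members are fit for some task, and that each member has a yes-or-no opinion about everybody, herself included. A social rule turns these opinions into a set of socially qualified individuals. This is the model of \emph{group identification}~\cite{KR}. Under the consent rule with quotas $s$ and $t$~\cite{SS}, a favorable opinion about oneself prevails if at least $s$ individuals hold it, and an unfavorable one prevails if at least $t$ do. The consensus-start-respecting rule (CSR) and the liberal-start-respecting rule (LSR) instead let qualification spread from an initial set~\cite{DSX}.

Yang and Dimitrov~\cite{YD} asked how hard it is for an outsider to make a given set $S$ socially qualified by adding individuals (GCAI), deleting individuals (GCDI), or partitioning the society (GCPI). Their main result \cite[Theorems 1--5]{YD} is the following dichotomy, valid for all fixed positive quotas $s$ and $t$.
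\begin{itemize}
\item The consent rule is immune to GCAI if $s=1$. The problem is NP-hard if $s\geq2$.
\item The rule is immune to GCDI if $t=1$. The problem is polynomial-time solvable if $t=2$ and NP-hard if $t\geq3$.
\item The rule is immune to GCPI if $t=1$. The problem is NP-hard if $t\geq2$.
\end{itemize}
We give a simpler proof of the whole dichotomy, assuming only the NP-hardness of Vertex Cover and Set Splitting. Table~\ref{tab} lists these results together with those for the two procedural rules.

\begin{table}[ht]
\centering
\caption{Complexity of group control, with fixed quotas. ``I'' means immune and ``P'' means polynomial-time solvable. The starred entry is Theorem~\ref{thm:csr}. All other entries were first obtained in~\cite{YD}.}
\label{tab}
\medskip
\begin{tabular}{llllll}
\toprule
& \multicolumn{3}{c}{consent rules $f^{(s,t)}$} & $f^{CSR}$ & $f^{LSR}$\\
\cmidrule{2-4}
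& I & P & NP-hard & & \\
\midrule
GCAI & $s=1$ & & $s\geq2$ & NP-hard & NP-hard\\
GCDI & $t=1$ & $t=2$ & $t\geq3$ & P & I\\
GCPI & $t=1$ & & $t\geq2$ & NP-hard$^*$ & I\\
\bottomrule
\end{tabular}
\end{table}

The main simplification concerns partitioning. The proof in~\cite{YD} first treats $t=2$ by a reduction from 3-SAT with four kinds of individuals, which must enforce both the clauses and the consistency of the assignment. For $t\geq3$ it adds two kinds of dummies and argues that every solution divides the dummies evenly. We let the outsider's partition itself be the solution of a Set Splitting instance, so there is no consistency to enforce. Each set receives $2t$ guards, and by counting, at least one of them witnesses that the set is split. Thus we never have to work out where a solution places the auxiliary individuals, and one construction serves all $t\geq2$. For adding and deleting, one construction from Vertex Cover replaces two reductions from a restricted exact cover problem and their two extensions by dummies.

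The closest earlier work is~\cite{YD} itself, and we know of no other proof of its partitioning theorem. The mechanism behind our guards comes from its clause gadget: an opponent of a member of $S$ has to be sent to the other part and eliminated there. Copying a gadget so that some copy behaves as intended is a standard device. Our immunity proofs and polynomial-time algorithms are condensed versions of those in~\cite{YD}. Vertex Cover was used for bribery under consent rules by Erd\'elyi, Reger, and Yang~\cite{ERY}, who also studied destructive control.

Later work has examined further forms of bribery~\cite{BBKL,EY}, as well as restricted domains and the parameterized complexity of GCAI for the procedural rules~\cite{YD2}. Junker~\cite{J} surveys the area and studies control with mixed constructive and destructive goals. That survey takes the dichotomy from~\cite{YD} and lists GCPI for $f^{CSR}$ as open. The control problems themselves are modeled on control in elections~\cite{BTT}.

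Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:consent} contains the entire proof of the dichotomy. The next two sections are supplements. Section~\ref{sec:proc} covers the procedural rules, and Section~\ref{sec:small} covers small sets $S$. Section~\ref{sec:end} concludes.

\section{Basic notation and definitions}\label{sec:def}

\subsection{Social rules}

Let $N$ be a finite set of individuals. A \emph{profile} specifies, for each $a\in N$, the set $Q(a)\subseteq N$ of individuals who qualify $a$. The members of $D(a)=N\setminus Q(a)$ disqualify $a$. We describe a profile by giving one of these two sets for each $a$. If neither is given, then $Q(a)=N$. For a given profile, a \emph{social rule} $f$ assigns to each $T\subseteq N$ a set $f(T)\subseteq T$ of \emph{socially qualified} individuals.

\medskip\noindent\textbf{Consent rules $f^{(s,t)}$.}
Let $s$ and $t$ be fixed positive integers. Call $a$ a \emph{self-qualifier} if $a\in Q(a)$, and a \emph{self-disqualifier} otherwise. For $a\in T$,
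\[
a\in f^{(s,t)}(T)\iff
\begin{cases}
|Q(a)\cap T|\geq s & \text{if $a$ is a self-qualifier},\\
|D(a)\cap T|<t & \text{if $a$ is a self-disqualifier}.
\end{cases}
\]
Thus enlarging $T$ never hurts a self-qualifier in $T$ and never helps a self-disqualifier in $T$. As in~\cite{YD}, no relation between the quotas and $|N|$ is imposed.

\medskip\noindent\textbf{Procedural rules $f^{CSR}$ and $f^{LSR}$.}
The \emph{initial set} of $T$ is $\{a\in T\mid T\subseteq Q(a)\}$ for $f^{CSR}$, and $\{a\in T\mid a\in Q(a)\}$ for $f^{LSR}$. Draw an arc from $b$ to $a$ whenever $b$ qualifies $a$. Each rule selects its initial set and everybody who can be reached from that set by a directed path inside $T$.

\subsection{Group control}

Fix a social rule $f$. The input of each problem includes $N$, a profile, and a nonempty set $S\subseteq N$.

\begin{description}
\item[Group Control by Adding Individuals (GCAI).]
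We are also given a positive integer $k$ and a set $T$ with $S\subseteq T\subseteq N$ and $S\not\subseteq f(T)$. Does some $U\subseteq N\setminus T$ with $|U|\leq k$ satisfy $S\subseteq f(T\cup U)$?
\item[Group Control by Deleting Individuals (GCDI).]
Here $S\not\subseteq f(N)$, and we are also given a positive integer $k$. Does some $U\subseteq N\setminus S$ with $|U|\leq k$ satisfy $S\subseteq f(N\setminus U)$?
\item[Group Control by Partitioning of Individuals (GCPI).]
Here $S\not\subseteq f(N)$. Does some $U\subseteq N$ satisfy $S\subseteq f(V)$, where $V=f(U)\cup f(N\setminus U)$?
\end{description}

Such a set $U$ is a \emph{solution}. In GCPI, the letter $V$ always has the meaning above, and the parts $U$ and $N\setminus U$ play symmetric roles. A rule is \emph{immune} to a problem if no instance has a solution, and \emph{susceptible} otherwise.

\subsection{Some NP-hard problems}

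The following problems are NP-hard \cite[Problems GT1, SP4, and LO1]{GJ}. The hardness of the second is due to Lov\'asz~\cite{L}. The third is not needed for the dichotomy.

\begin{description}
\item[Vertex Cover.]
Given a graph $(X,E)$ with $E\neq\emptyset$ and a positive integer $k$, is there a set of at most $k$ vertices that meets every edge? We view edges as two-element subsets of $X$.
\item[Set Splitting.]
Given a finite set $X$ and a nonempty collection $\mathcal C$ of nonempty subsets of $X$, can $X$ be partitioned into two parts so that every $c\in\mathcal C$ is \emph{split}, that is, meets both parts?
\item[Satisfiability.]
Given a set $X$ of variables, with literals $L=\{x,\bar x\mid x\in X\}$, and a nonempty collection $\mathcal C$ of clauses $c\subseteq L$, is there a \emph{satisfying set}, that is, a set $Y\subseteq L$ that meets every clause and contains no pair $\{x,\bar x\}$?
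\end{description}

All reductions below plainly run in polynomial time. Since they produce some instances with a solution, they also prove susceptibility.

\section{Consent rules}\label{sec:consent}

In this section $f=f^{(s,t)}$. Theorems~\ref{thm:immune}--\ref{thm:partition} together form the dichotomy.

\subsection{Immune consent rules}

When a quota equals one, the corresponding opinion about oneself is final.

\begin{theorem}\label{thm:immune}
If $s=1$, then $f^{(s,t)}$ is immune to GCAI. If $t=1$, then it is immune to GCDI and GCPI.
\end{theorem}

\begin{proof}
If $s=1$, every member of $S\setminus f(T)$ is a self-disqualifier, so adding individuals does not help her. If $t=1$, only self-qualifiers are ever socially qualified. Hence $f(W)\subseteq f(N)$ for all $W\subseteq N$, and no $f(W)$ contains $S$.
\end{proof}

\subsection{Polynomial-time solvability}

For $t=2$ deletion can succeed: if $N=D(a)=\{a,b\}$, then removing $b$ makes $a$ socially qualified. However, the outsider has no real choice to make.

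\begin{theorem}\label{thm:poly}
For every $s\geq1$, GCDI for $f^{(s,2)}$ can be solved in polynomial time.
\end{theorem}

\begin{proof}
Let $U_0$ be the union of the sets $D(a)\setminus\{a\}$ over all self-disqualifiers $a\in S$. Every solution contains $U_0$. Shrinking a solution to $U_0$ leaves a solution, because each self-disqualifier in $S$ is still disqualified only by herself, and no self-qualifier is hurt. So it suffices to test whether $U_0$ is a solution.
\end{proof}

\subsection{NP-hardness}

For adding and deleting, we represent each edge of a graph by individuals who miss social qualification by exactly one opinion.

\begin{theorem}\label{thm:cover}
For $f^{(s,t)}$, GCAI is NP-hard whenever $s\geq2$, and GCDI is NP-hard whenever $t\geq3$.
\end{theorem}

\begin{proof}
Take an instance $(X,E,k)$ of Vertex Cover. For each $e\in E$ create a set $B_e$ of new individuals. Let $S=\bigcup_{e\in E}B_e$ and $N=X\cup S$, and keep the budget $k$. Below, $b\in B_e$ and $U\subseteq X$.
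\begin{itemize}
\item For GCAI, let $T=S$, $|B_e|=s-1$, and $Q(b)=B_e\cup e$. Then $b$ is a self-qualifier, and $s-1+|e\cap U|$ members of $T\cup U$ qualify her.
\item For GCDI, let $|B_e|=t-2$ and $D(b)=B_e\cup e$. Then $b$ is a self-disqualifier, and $t-|e\cap U|$ members of $N\setminus U$ disqualify her.
\end{itemize}
In both cases $B_e\neq\emptyset$, and $b$ ends up socially qualified exactly when $U$ meets $e$. So $S$ is not socially qualified at the outset, and the solutions are the vertex covers of size at most $k$.
\end{proof}

For partitioning, note that a member of $S$ must pass two rounds. If she disqualifies herself, she can face fewer than $t$ opponents in each. Among any $2t$ of her opponents, one is therefore eliminated in the other part. We make this possible only if a prescribed set is split.

\begin{theorem}\label{thm:partition}
For all $s\geq1$ and $t\geq2$, GCPI for $f^{(s,t)}$ is NP-hard.
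\end{theorem}

\begin{proof}
Take an instance $(X,\mathcal C)$ of Set Splitting. For each $c\in\mathcal C$, choose an element $x_c\in c$ and create a set $G_c$ of $2t$ new individuals, called \emph{guards}. For each $g\in G_c$, choose any set $P_g\subseteq G_c$ of size $t-1$ that contains $g$. Let $N$ consist of $X$ and the guards, let $S=X$, and put
\[
D(x)=\{x\}\cup\bigcup_{c\,:\,x_c=x}G_c\quad(x\in X),
\qquad\qquad
D(g)=P_g\cup c\quad(g\in G_c).
\]
Everybody is a self-disqualifier. Since $|D(x_c)|>t$, we have $S\not\subseteq f(N)$.

$(\Rightarrow)$ Given a partition of $X$ that splits every $c$, put each $G_c$ in the part not containing $x_c$. Within her part, each $x\in X$ is disqualified only by herself. Each $g\in G_c$ is disqualified within her part by the $t-1$ members of $P_g$ and by a member of $c$. Hence $V=X$. Moreover $f(X)=X$, since $D(x)\cap X=\{x\}$ for all $x\in X$.

$(\Leftarrow)$ Let $U$ be a solution and let $c\in\mathcal C$. By symmetry, assume that $x_c\in U$. Then $x_c$ belongs to both $f(U)$ and $f(V)$, so each of $U$ and $V$ contains fewer than $t$ members of $G_c$. Some $g\in G_c$ thus lies in neither. She belongs to $N\setminus U$ but not to $f(N\setminus U)$, so at least $t$ members of $P_g\cup c$ lie in $N\setminus U$. As $|P_g|=t-1$, one of them belongs to $c$. Since also $x_c\in c\cap U$, the set $c$ meets both parts. Hence $(X\cap U,X\setminus U)$ splits every member of $\mathcal C$.
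\end{proof}

The dichotomy is now proved.

\section{Procedural rules}\label{sec:proc}

We first recover the known entries of Table~\ref{tab} \cite[Theorems 6--8]{YD}. The arguments follow~\cite{YD}, except that one profile handles GCAI for both rules.

\begin{theorem}\label{thm:proc}
GCAI is NP-hard for $f^{CSR}$ and for $f^{LSR}$. The rule $f^{LSR}$ is immune to GCDI and GCPI, whereas $f^{CSR}$ is susceptible to GCDI and this problem can be solved in polynomial time.
\end{theorem}

\begin{proof}
Given an instance $(X,E,k)$ of Vertex Cover, let $S=T=\{b_e\mid e\in E\}$ and $N=X\cup S$, with $Q(b_e)=e$ and $Q(x)=N$ for $x\in X$. For $U\subseteq X$, the initial set of $T\cup U$ is $U$ under either rule. So $b_e$ is selected exactly when $U$ meets $e$. With budget $k$, this proves the first claim.

For $f^{LSR}$, enlarging the society preserves all initial individuals and all paths. Hence $f^{LSR}(W)\subseteq f^{LSR}(N)$ for all $W\subseteq N$, which gives immunity.

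For $f^{CSR}$, the instance with $N=\{a,b\}$, $S=Q(a)=\{a\}$, and $Q(b)=\emptyset$ is solved by deleting $b$. Now let $U$ solve an arbitrary instance of GCDI, and let $r$ be in the initial set of $N\setminus U$. As $r$ qualifies the whole initial set, every member of $S$ is reachable from $r$ inside $N\setminus U\subseteq Q(r)$. Since $r$ is also in the initial set of $Q(r)$, the set $D(r)\subseteq U$ is a solution. So it suffices to test the $|N|$ sets $D(r)$.
\end{proof}

The remaining entry also yields to the idea of forcing opponents into the other part.

\begin{theorem}\label{thm:csr}
GCPI for $f^{CSR}$ is NP-hard.
\end{theorem}

\begin{proof}
Write $f=f^{CSR}$ and take an instance $(X,\mathcal C)$ of Satisfiability. Using new individuals, let $S=\{r\}\cup\{v_x\mid x\in X\}$ and $A=\{a_c\mid c\in\mathcal C\}$. Let $N=S\cup A\cup L$, and for $\ell\in L$, $x\in X$, and $c\in\mathcal C$ put
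\[
D(r)=A,\qquad Q(\ell)=\{r\},\qquad Q(v_x)=\{x,\bar x\},\qquad D(a_c)=c.
\]
Members of $A$ qualify nobody outside $A$, and $r$ is the only self-qualifier outside $A$. So an individual outside $A$ can be selected only if $r$ is in the initial set. Thus, for every $W\subseteq N$,
\begin{equation}\label{eq:root}
f(W)\not\subseteq A\quad\Longrightarrow\quad r\in W\ \text{ and }\ W\cap A=\emptyset.
\end{equation}
In particular, $S\not\subseteq f(N)$.

$(\Rightarrow)$ Let $Y$ be a satisfying set and let $U=N\setminus(A\cup Y)$. Every member of $A\cup Y$ is disqualified by a member of $Y$, so $f(N\setminus U)=\emptyset$. In $U$, the individual $r$ is initial. She qualifies all literals, and each $v_x$ is qualified by a literal in $U$. Hence $V=f(U)=U$ and $S\subseteq f(V)$.

$(\Leftarrow)$ Let $U$ be a solution, where $r\in U$ by symmetry. Applying~\eqref{eq:root} to $N\setminus U$ and to $V$ gives $f(N\setminus U)\subseteq A$ and $V\cap A=\emptyset$. Thus $f(N\setminus U)=\emptyset$ and $S\subseteq f(U)$. By~\eqref{eq:root} again, $A\subseteq N\setminus U$. Put $Y=L\setminus U$. No $a_c$ is initial in $N\setminus U$, so $Y$ meets every clause. Each $v_x$ is qualified by somebody in $U$, so $Y$ contains no pair $\{x,\bar x\}$.
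\end{proof}

\section{Bounded group size and parameterized complexity}\label{sec:small}

We return to $f=f^{(s,t)}$. A problem is \emph{fixed-parameter tractable} (FPT) with respect to $|S|$ if it can be solved in time $h(|S|)\cdot|N|^{O(1)}$ for some computable function $h$. The next result is \cite[Theorem 9]{YD}. We keep the grouping of individuals used there, but replace integer programming by enumeration. Unlike the integer programs, the enumeration relies on the quotas being fixed.

\begin{theorem}\label{thm:fpt}
For all fixed $s,t\geq1$, GCAI and GCDI for $f^{(s,t)}$ are FPT with respect to $|S|$.
\end{theorem}

\begin{proof}
Sort the individuals who may be added or deleted into at most $2^{|S|}$ types, according to their opinions about $S$. Whether $U$ is a solution depends only on how many individuals of each type it contains.

In GCAI, $s$ individuals of one type already meet the quota of every self-qualifier in $S$ whom they qualify. So no more than $s$ of any type are needed, and there are at most $(s+1)^{2^{|S|}}$ choices to test.

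In GCDI, a type that qualifies all self-disqualifiers in $S$ can be left untouched. Of every other type, fewer than $t$ individuals may remain. So there are at most $t^{2^{|S|}}$ choices to test.
\end{proof}

Partitioning stays hard for small $S$. This was shown for $|S|=1$, $s\geq3$, and $t=2$ in \cite[Theorem 10]{YD}. The counting argument of Theorem~\ref{thm:partition} gives more. In part~(b), the use of self-qualifiers to express ``at most one'' is taken from~\cite{YD}.

\begin{theorem}\label{thm:small}
Let $t\geq2$. GCPI for $f^{(s,t)}$ is NP-hard
\textup{(a)} with $|S|=2$, for every $s\geq1$, and
\textup{(b)} with $|S|=1$, for every $s\geq3$.
\end{theorem}

\begin{proof}
(a) The proof of Theorem~\ref{thm:partition} works unchanged for any $S\subseteq X$ that contains all the chosen elements $x_c$. Given an instance of Set Splitting, add two new elements $p$ and $q$. Replace $\mathcal C$ by the set $\{p,q\}$ and the sets $c\cup\{p\}$ and $c\cup\{q\}$ for $c\in\mathcal C$. A partition splits all the new sets exactly when it separates $p$ from $q$ and splits all the old sets. Each new set contains $p$ or $q$, so we can choose all $x_c$ in $S=\{p,q\}$.

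(b) Take an instance $(X,\mathcal C)$ of Satisfiability. Let $N$ consist of the literals, an individual $w$, and the following disjoint \emph{teams} of new individuals.
\begin{itemize}
\item Each clause $c$ has $2t$ teams $B$ of size $t-1$, with $D(b)=B\cup c$ for $b\in B$.
\item Each variable $x$ has $2t$ teams $B$ of size $s-2$, with $Q(b)=B\cup\{x,\bar x\}$ for $b\in B$.
\end{itemize}
Let $S=\{w\}$ and $D(w)=N\setminus L$, so that $w\notin f(N)$. For a team $B\subseteq W\subseteq N$, the definition of $f$ gives
\begin{equation}\label{eq:team}
B\cap f(W)=\emptyset\iff
\begin{cases}
c\cap W\neq\emptyset & \text{if $B$ is a team of the clause $c$},\\
\{x,\bar x\}\not\subseteq W & \text{if $B$ is a team of the variable $x$}.
\end{cases}
\end{equation}

$(\Rightarrow)$ For a satisfying set $Y$, let $U=\{w\}\cup(L\setminus Y)$. Then $w\in f(U)$, and~\eqref{eq:team} with $W=N\setminus U$ gives $V\subseteq\{w\}\cup L$. Hence $w\in f(V)$.

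$(\Leftarrow)$ Let $U$ be a solution, where $w\in U$ by symmetry. Each of $U$ and $V$ contains fewer than $t$ team members. So every clause and every variable has a team disjoint from $U\cup V$. By~\eqref{eq:team} with $W=N\setminus U$, the set $L\setminus U$ is satisfying.
\end{proof}

\section{Conclusion}\label{sec:end}

The dichotomy of Yang and Dimitrov for consent rules follows from monotonicity and two short reductions, neither of which needs a separate extension to larger quotas. The main point is that Set Splitting already asks for a partition, so that one counting argument is enough to verify each constraint. Related constructions give hardness for small sets $S$ and settle GCPI for $f^{CSR}$. The latter reduction uses a set $S$ that grows with the instance, and we have not determined the parameterized complexity of GCPI for $f^{CSR}$ with respect to $|S|$.

\end{document}
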